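# Termination of the Pair Approach for Support Vector Regression Is Generic but Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decomposition method for support vector regression can optimize only the variables it selects (the base approach), or these variables together with their partners (the pair approach). The two have been believed to need about the same number of iterations. We prove that no computable function bounds the difference. For every stopping tolerance up to the tube width $2\epsilon$, there is a fixed positive definite Gaussian kernel matrix for which it is undecidable, given the targets, whether the pair approach stops. The runs start from zero and meet no ties, and the outcome is the same on open sets of targets. The base approach stops on all these problems within a fixed number of iterations. Two positive results show that the theorem is sharp. For every working set size, the pair approach always stops at tolerances above $2\epsilon$, and with the Gaussian kernel it converges to the optimum for almost all data.

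## 1 Introduction

Support vector regression (SVR) fits a function to inputs $x_1,\dots,x_l\in R^n$ and targets $z_1,\dots,z_l$ by solving

$$\min\ \tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+\epsilon\sum_i(\alpha_i+\alpha_i^*)+\sum_iz_i(\alpha_i-\alpha_i^*)$$
$$\sum_i(\alpha_i-\alpha_i^*)=0,\qquad 0\le\alpha_i,\alpha_i^*\le C. \tag{1.1}$$

Here $Q$ is the kernel matrix. The most common choice is the Gaussian kernel $Q_{ij}=e^{-\gamma\|x_i-x_j\|^2}$.

A decomposition method repeatedly selects $q$ variables that most violate the optimality condition. The *base approach* minimizes over these variables only. The *pair approach* first adds $\alpha_i^*$ for each selected $\alpha_i$, and conversely. Updating pairs goes back to the early SVR solvers (Smola and Schölkopf 1998; Shevade et al. 2000; Laskov 2002).

Liao, Lin, and Lin (2002) asked how the numbers of iterations of the two approaches compare. They showed that the two sub-problems have the same solution near the optimum, and for $q=2$ whenever the violation is at most $2\epsilon$. Their experiments gave similar counts. Convergence of the base approach was known (Lin 2001; Keerthi and Gilbert 2002), but they had to assume that of the pair approach. Takahashi, Guo, and Nishi (2008) later proved finite termination for a four-variable method that treats its sub-problems by a particular procedure.

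We study the pair approach as Liao et al. define it, with exact sub-problem solutions and the usual stopping tolerance $\delta$. We prove the following.

1. For $\delta>2\epsilon$ it always stops (Theorem 3.2).
2. With the Gaussian kernel, it converges to the optimum for almost all inputs and targets (Theorem 3.3).
3. For $0<\delta\le2\epsilon$, its termination is undecidable, even for one fixed Gaussian kernel matrix and even on open sets of targets (Theorem 5.1).

The third statement is our main result. It implies that, for normally distributed targets, the probability of stopping can be a non-computable number.

Optimization algorithms are known to be able to simulate computation. Predicting the simplex method is PSPACE-hard (Adler, Papadimitriou, and Rubinstein 2014; Fearnley and Savani 2015), as is predicting online gradient descent (Chatziafratis, Roughgarden, and Wang 2019). Löfberg (2026) proved that stability is undecidable for control loops that solve a quadratic program at each step. Our result concerns whether a descent method reaches a fixed positive tolerance on a single strictly convex problem. The encoding of a machine as a piecewise linear map is standard (Koiran, Cosnard, and Garzon 1994). The work lies in making the decomposition method execute that map exactly.

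Section 2 describes the working set selection, and Section 3 proves the positive results. Section 4 simulates a machine by coordinate descent, and Section 5 transfers the simulation to SVR. Section 6 concludes.

## 2 Working Set Selection

Throughout, $\epsilon>0$, $Q$ is positive definite, the initial point is zero, and arithmetic is exact. All iterates satisfy $\alpha_i\alpha_i^*=0$. For the pair approach this follows from $\epsilon>0$, and for the base approach it is Theorem 4.1 of Lin (2001). We may therefore write

$$\beta=\alpha-\alpha^*,\qquad f(\beta)=\tfrac12\beta^TQ\beta+z^T\beta+\epsilon\|\beta\|_1,\qquad r=-(Q\beta+z).$$

We call $r$ the residual. Give $\alpha_i$ the index $i$ and the *value* $v_i=r_i-\epsilon$. Give its partner $\alpha_i^*$ the index $i+l$ and the value $v_{i+l}=r_i+\epsilon$. Let

$$I_{up}=\{i:\alpha_i<C\}\cup\{i+l:\alpha_i^*>0\},\qquad I_{low}=\{i:\alpha_i>0\}\cup\{i+l:\alpha_i^*<C\},$$

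and put $m=\max_{I_{up}}v_t$ and $M=\min_{I_{low}}v_t$. A feasible point is optimal exactly when $m\le M$. The method stops when the *violation* satisfies

$$m-M\le\delta. \tag{2.1}$$

Otherwise, list $I_{up}$ as $i_1,i_2,\dots$ by decreasing value and $I_{low}$ as $j_1,j_2,\dots$ by increasing value. Take the largest $s\le q/2$ with $v_{i_s}>v_{j_s}$. The base set consists of the *upper group* $i_1,\dots,i_s$ and the *lower group* $j_1,\dots,j_s$ (Joachims 1998). The pair set also contains their partners.

For $q=2$ it is convenient to speak of points instead of indices:

- The *upper value* of point $i$ is $r_i+\epsilon$ if $\beta_i<0$, and $r_i-\epsilon$ if $0\le\beta_i<C$.
- Its *lower value* is $r_i-\epsilon$ if $\beta_i>0$, and $r_i+\epsilon$ if $-C<\beta_i\le0$.

The pair approach takes $i$ with the largest upper value and $j$ with the smallest lower value, and minimizes $f$ along $e_i-e_j$. The base approach does the same, but ends the step if a coefficient reaches zero.

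The first lemma lets us work with arbitrary positive definite matrices.

**Lemma 2.1** *Let $d_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}$ and $Q'_{ij}=1-\lambda d_{ij}/2$. For small $\lambda>0$, $Q'$ is the Gaussian kernel matrix of distinct points. The iterates for $(Q',C/\lambda)$ are those for $(Q,C)$ divided by $\lambda$, with the same working sets and violations.*

**Proof.** The matrix $(d_{ij})$ is negative definite on $\{\sum\beta_i=0\}$. For small $\lambda$ so is $(-\log Q'_{ij})=\lambda(d_{ij})/2+O(\lambda^2)$. A symmetric matrix with this property and zero diagonal consists of the squared distances between affinely independent points (Schoenberg 1935). If $\sum\beta_i=0$, the new objective at $\beta/\lambda$ is $f(\beta)/\lambda$, and $Q'\beta/\lambda-Q\beta$ is a constant vector. ∎

For comparison we need a crude bound for the base approach.

**Lemma 2.2** *With $q=2$ and the Gaussian kernel, the base approach stops within $(2l+1)(1+8lC\|z\|_1/\delta^2)$ iterations.*

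**Proof.** A step of length $t$ changes each value by at most $t$ and decreases $f$ by at least $\delta t/2$. Suppose that $2l+1$ consecutive steps have length at most $h=\delta/(4l)$. Each of them ends at a bound. Each raises $m$ by at most $h$ and lowers $M$ by at most $h$.

If an index were selected from $I_{up}$ in one of these steps and from $I_{low}$ in another, the violation at the later step would be at most $4lh=\delta$. So each of the $2l$ variables moves in one direction and reaches a bound at most once, a contradiction. Hence any $2l+1$ consecutive steps decrease $f$ by at least $\delta^2/(8l)$. Finally, $f(0)=0$ and $f\ge-C\|z\|_1$. ∎

## 3 Convergence for Almost All Data

In this section $\beta^k$ is an infinite run of the pair approach with $\delta=0$, for any even $q$ and any way of breaking ties.

**Lemma 3.1** *The sequence $\beta^k$ converges.*

**Proof.** Exact minimization gives $f(\beta^k)-f(\beta^{k+1})\ge\frac12(\beta^{k+1}-\beta^k)^TQ(\beta^{k+1}-\beta^k)$, so the steps tend to zero. Let $p$ be a cluster point and put $\Psi(\beta)=\frac12(\beta-p)^TQ(\beta-p)$. The function $P=f-\Psi$, set to $+\infty$ outside the feasible set, is convex and polyhedral. If $\mathcal S$ is the subspace in which step $k$ can move, then

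$$-\nabla\Psi(\beta^{k+1})\in\partial P(\beta^{k+1})+\mathcal S^\perp .$$

Only finitely many polyhedra occur on the right. If a polyhedron contains a sufficiently short vector $y$, it also contains $2y$, as one checks on each defining inequality. So when $\beta^{k+1}$ is close to $p$, it also minimizes $P+2\Psi=f+\Psi$ over $\beta^k+\mathcal S$.

Put $E_k=f(\beta^k)-f(p)+\Psi(\beta^k)\ge\Psi(\beta^k)$. We have shown that $E_{k+1}\le E_k$ when $k$ is large and $E_k$ is small. A subsequence of $E_k$ tends to zero, so the whole sequence does. ∎

**Theorem 3.2** *Let $p=\lim\beta^k$. One of the following holds.*

*(i) The violation tends to $0$, and $p$ is optimal.*

*(ii) The violation tends to $2\epsilon$. Some coefficient $\beta_i$ changes sign infinitely often, and $r_j(p)-r_i(p)\in\{0,\pm2\epsilon\}$ for every $j$ whose coefficient changes infinitely often.*

*In particular, the pair approach stops whenever $\delta>2\epsilon$.*

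**Proof.** Let $\bar v_t$ be the values at $p$. We consider only $k$ so large that all strict inequalities among the $\bar v_t$ also hold among the current values. Let $W_k$ be the pair set and $s_k$ the size of each group. Optimality of the sub-problem gives

$$\bar v_t\le\bar v_{t'}\qquad\text{for }t\in W_k\cap I_{up}^{k+1},\ t'\in W_k\cap I_{low}^{k+1}. \tag{3.1}$$

If an index enters $I_{up}$, the equality constraint forces another index of $W_k$ to lie in $I_{up}^k\cap I_{low}^{k+1}$. By (3.1), the maximum of $\bar v$ over $I_{up}^k$ is therefore nonincreasing, and it eventually equals a constant $\bar m$. Likewise the minimum over $I_{low}^k$ eventually equals a constant $\bar M$. If $\bar m\le\bar M$, then (i) holds.

Assume $\bar m>\bar M$, and define the nonempty sets

$$\mathcal U_k=\{t\in I_{up}^k:\bar v_t=\bar m\},\qquad \mathcal L_k=\{t\in I_{low}^k:\bar v_t=\bar M\}.$$

By (3.1), $W_k$ misses $\mathcal U_{k+1}$ or $\mathcal L_{k+1}$. We call the step a $\mathcal U$-step or an $\mathcal L$-step accordingly. In a $\mathcal U$-step, $\mathcal U_{k+1}=\mathcal U_k\setminus W_k$. Hence $|\mathcal U_{k+1}|<|\mathcal U_k|$, and the upper group is a proper subset of $\mathcal U_k$. The symmetric statements hold for $\mathcal L$-steps.

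Suppose that an index enters $\mathcal U$ at step $k$. This is then an $\mathcal L$-step, and the entering index is in neither group. So it is the partner of a base index. Base indices have limit values in $[\bar M,\bar m]$, so this base index is some $i\le l$ with $\bar v_i=\bar m-2\epsilon$, and $\beta_i^{k+1}<0$. There are two cases.

- Some such $i$ is in the lower group. Then $\beta_i^k>0$, $\bar M=r_i(p)-\epsilon$ and $\bar m=r_i(p)+\epsilon$. We call this event, or its mirror image for $\mathcal L$, a *crossing*.
- Every such $i$ is in the upper group. That group then contains all of $\mathcal U_k$. Each of its indices, together with its partner, contributes at most one element to $\mathcal U_{k+1}$. Hence $|\mathcal U_{k+1}|\le s_k<|\mathcal L_k|$.

Suppose that there are finitely many crossings. Then $\max(|\mathcal U_k|,|\mathcal L_k|)$ is eventually nonincreasing, so it eventually equals a constant $n_0$. Both kinds of step occur infinitely often, because each set can regain elements only in steps of the other kind. After a late $\mathcal U$-step we have $|\mathcal U|<n_0$, and by the second case this remains true forever. The same holds for $\mathcal L$, a contradiction. So some $i$ crosses infinitely often, and $\bar m-\bar M=2\epsilon$.

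It remains to show that a variable with $\bar v_t\notin\{\bar m,\bar M\}$ is eventually constant. If $\bar v_t>\bar m$ or $\bar v_t<\bar M$, it stays at a bound.

If $\bar M<\bar v_t<\bar m$, its partner's limit value is outside $[\bar M,\bar m]$. So $t\in W_k$ only if $t$ itself is in a group, say the lower one. The step is then not an $\mathcal L$-step, and (3.1) gives $t\notin I_{up}^{k+1}$. Thus every update leaves the variable at a bound, and by Lemma 3.1 it is eventually constant. ∎

Case (ii) imposes one more equation than there are unknowns. This does not by itself make it exceptional, because the coefficients that have stopped moving depend on the history of the run. Indeed, in Section 5 the history enforces the extra equation on an open set of targets. We now show that this requires special inputs.

**Theorem 3.3** *Fix $l$, $n$ and $\gamma>0$, and use the Gaussian kernel. For Lebesgue almost all $(x_1,\dots,x_l)$ the following holds. For all $C,\epsilon>0$ and all $z$ outside a countable union of hyperplanes, every run of the pair approach converges to the optimum and meets (2.1) for every $\delta>0$.*

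**Proof.** A *formal step* keeps some coefficients, sets some to specified elements of $\{-C,0,C\}$, and leaves a set $\mathcal F$ free. If $\mathcal F\neq\emptyset$, the free coefficients and a number $b$ are determined by the nonsingular linear system

$$r_j(\beta)-n_j\epsilon=b\quad(j\in\mathcal F),\qquad\sum_j\beta_j=0,$$

where the $n_j$ are specified integers. Every actual step is a formal step.

In case (ii), take an iterate after which only the infinitely often changing coefficients move. Then $p$ is obtained from it by one more formal step. This step sets $\beta_i=0$, has $\mathcal F\ne\emptyset$, and ends with

$$r_i-b=0. \tag{3.2}$$

There are countably many finite sequences of formal steps whose last step has this form. For each of them, started at zero, $r_i-b$ is affine in $z$. The coefficient of $z_i$ is a rational function $a(Q)$, independent of $C$ and $\epsilon$. If $a(Q)\ne0$, then (3.2) confines $z$ to a hyperplane.

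To see that $a\not\equiv0$, let $Q$ be diagonal, with $Q_{ii}=\Omega\to\infty$ and all other diagonal entries $1$. We claim that $\partial\beta/\partial z_i=O(1/\Omega)$ after every formal step. This is preserved trivially if $\mathcal F=\emptyset$, and by the equality constraint if $\mathcal F=\{i\}$. Otherwise, substituting $\beta_j=-(z_j+n_j\epsilon+b)/Q_{jj}$ into that constraint gives $\partial b/\partial z_i=O(1/\Omega)$, and the claim follows. The last step is of this third kind and ends with $r_i=-z_i$. Hence $a(Q)\to-1$.

The transformation of Lemma 2.1 does not change $a(Q)$. So on matrices with unit diagonal, the numerator of $a$ is a nonzero polynomial in the off-diagonal entries. The quadratic forms $\|x_j-x_{j'}\|^2$, $j<j'$, are linearly independent. Distinct monomials therefore become exponentials of distinct quadratic forms, and such functions are linearly independent. Thus the numerator is a nonzero real analytic function of the inputs, and its zero set is null. We discard these countably many null sets, together with the inputs that have repeated points. ∎

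## 4 Computing with Coordinate Descent

A small example shows how case (ii) can occur. Let $Q=I$, $l=3$, $\beta_1>0>\beta_3$, $\beta_2=-t$, and $r=(2\epsilon+t,\ t,\ -2\epsilon-2t)$ for a small $t>0$. Points 2 and 3 are a maximal violating pair. Their step uses up $2\epsilon$ of the violation in carrying $\beta_2$ across zero. It ends in the mirror image of the initial situation, with $t$ halved. So point 2 can shuttle forever, while points 1 and 3 are never updated together.

This example relies on ties and on an exact relation among the targets. We will remove both restrictions and make many coupled shuttles carry out a computation.

A counter machine has a halting instruction and two other kinds of instruction. One increments a counter. The other branches on whether a counter is zero, and decrements it if it is not. We fix a machine for which

$$\mathcal K=\{\nu:\text{the machine halts from the counters }(\nu,0,\dots,0)\}$$

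is undecidable (Minsky 1967). We may assume that its first instruction is an increment. We also use the following theorem of Fillmore (1969); see Borobia (2017) for arbitrary fields.

**Theorem 4.1** *A nonscalar square matrix over a field is similar, over that field, to a matrix with any prescribed diagonal of the same trace.*

**Lemma 4.2** *There are a rational positive definite matrix $G$ with unit diagonal, a partition of its coordinates into couples $\{k,\bar k\}$, and rational vectors $\pi\ge0$, $w^0$, $w^1$, with $w_k^0\ne w_{\bar k}^0$ for every couple, such that the following holds.*

*Let $2^{-\nu}\le\mu\le\frac54 2^{-\nu}$. Starting from $w=w^0+\mu w^1$, there is a sequence of updates $w_k\leftarrow w_k-g_k$, where $g=Gw$, which is finite exactly when $\nu\in\mathcal K$. The vectors $w$ are bounded independently of $\mu$, and always $w_j\ne w_{\bar j}$. Whenever $k$ is about to be updated,*

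*(a) $g_k-|g_{\bar k}|$ exceeds $|\pi^Tw|$, and exceeds $|g_j|+|g_{\bar j}|$ for every other couple;*

*(b) $g_{\bar k}<0$;*

*(c) $w_k>w_{\bar k}>w_k-g_k$.*

*If the sequence is finite, its last vector satisfies*

*(d) $\pi^Tw>|g_j|+|g_{\bar j}|$ for all $j$. Moreover, $\pi_j\ge1/8$ if $w_j>w_{\bar j}$, and $\pi_j=0$ otherwise.*

**Proof.** Let $\rho=10^{-4}$. We use a small rational $\eta>0$ and put $\theta=\eta^L$, where $L$ is defined in Step 2. All $O(\cdot)$ terms refer to $\eta\to0$ and are uniform in $\mu$ and in time.

*Step 1: the machine.* Encode a configuration as $s=(p,\chi)$. Here $p$ is the unit vector of the current instruction, and a counter with content $n$ is stored as a number $\chi_i\in[2^{-n},\frac542^{-n}]$. Initially $\chi=(\mu,1,\dots,1)$. Since $\sum p_j=1$, constants are linear functions of $s$.

An increment instruction $j$ has one *branch* $b$, with guard $\ell_b(s)=2p_j-1$. A test instruction $j$ on counter $i$ has two, with guards $\pm(\chi_i-\frac34)-2(1-p_j)$. Always $\frac18\le|\ell_b(s)|\le3$, and $\ell_b(s)>0$ exactly when branch $b$ is to be executed. In that case the next configuration is $s^+=A_bs$. The rational matrix $A_b$ replaces $p$ and halves, doubles or keeps each $\chi_i$.

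Introduce a *gate* $(b,i)$ for each branch $b$ and each coordinate $i$ of $s$, and one halting gate. Each gate has three coordinates $(\zeta,\xi,\xi')$. Let $T$ be the set of all these coordinates. Define two vectors in $R^T$:

- $\Phi(s)$ equals $\big(\frac17(1+\ell_b(s)/3),\ \rho s_i,\ 0\big)$ at gate $(b,i)$, and $(p_{halt}/7,0,0)$ at the halting gate.
- $\kappa(s)$ equals $(0,\theta\rho s_i,\rho s_i)$ at the gates $(b,i)$ of the executed branch, and zero elsewhere.

There is a rational matrix $A$, independent of $\eta$, with $A\kappa(s)=\Phi(s^+)$. It applies $A_b/\rho$ to the $\xi'$-coordinates of branch $b$, sums over $b$, and applies the linear map $\Phi$.

*Step 2: a delay line.* Put $N=3|T|+1$ and $L=12N$. Let $\Gamma$ map $(\zeta,\xi,\xi')$ to $(0,0,\xi)$ in each gate, and let $R=2I-(1+2\theta)\Gamma-\theta A$. Then

$$I+\theta R+\theta^2A=(1+2\theta)(I-\theta\Gamma). \tag{4.1}$$

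For vectors $h_1,h_2,h_3$ indexed by $T$ and a scalar $h_0$, consider the map

$$(h_1,h_2,h_3,h_0)\mapsto(0,h_1,h_2,2Nh_0).$$

Let $\hat F$ be its matrix in the coordinates $u=(u_X,u_T)$ given by

$$u_X=\Sigma\,(h_2,h_3,h_0),\qquad u_T=h_1+Rh_2+Ah_3,$$

where $\Sigma$ is invertible. The $TT$-blocks of $\hat F^0,\hat F^1,\hat F^2,\dots$ are $I,R,A,0,0,\dots$.

At $\theta=0$, the block $\hat F_{XX}$ has trace $2N-2|T|=2|X|$ and has the eigenvalue $2N$, so it is not scalar. By Theorem 4.1 we can fix a rational $\Sigma$ for which all diagonal entries of $\hat F$ are $2+O(\theta)$. After multiplying $\Sigma$ by a scalar, we may assume $\|\Sigma\|_\infty\le1$.

*Step 3: a symmetric realization.* Order the coordinates with $X$ first and then the gates. Give each coordinate of $X$, and then each gate, its own *layer* number $0,1,2,\dots$. Put

$$\Lambda=\mathrm{diag}(\eta^{\text{layer}}),\qquad F=\theta\Lambda\hat F\Lambda^{-1}.$$

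Then $F=O(\eta^{11N})$. The lower triangle of $F$, including the diagonal, is $\theta(2I-\Gamma+O(\eta))$, where $\Gamma$ is extended by zero.

We seek a unit lower triangular $B=I+W$ such that $B(I-F)$ is symmetric. This is the linear equation

$$W-W^T-(WF-F^TW^T)=F-F^T.$$

Its left side is a small perturbation of the isomorphism $W\mapsto W-W^T$ from strictly lower triangular to skew-symmetric matrices. So it has a rational solution $W=O(\eta^{11N})$.

Since $T$ comes last, (4.1) shows that the $TT$-block of the symmetric matrix $(I-F)^{-1}B^{-1}$ is $(1+2\theta)(I-\theta\Gamma)B_{TT}^{-1}$. A symmetric unit triangular matrix is the identity, so

$$B_{TT}=I-\theta\Gamma. \tag{4.2}$$

The symmetric matrix $S=B+B^T-I-B(I-F)$ equals $W^T+F+WF$. Reading off its lower triangle gives $S=\theta(2I-\Gamma-\Gamma^T+O(\eta))$, which is positive definite. Rational diagonalization and the four-square theorem give $S=Y^TY$, where $Y$ is rational, has $4N$ rows, and is $O(\eta^{6N})$. Define

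$$D=\begin{bmatrix}B+B^T-I&-Y^T\\-Y&I\end{bmatrix}=I+O(\eta^{6N}).$$

Give the $4N$ new coordinates the next layers. All layers used so far are below $5N$.

A *sweep* minimizes the quadratic form of $D$ over each coordinate in turn. At a point $(U,YU)$, the first block of the gradient is $B(I-F)U$. The sweep therefore decreases that block by $\tau=(I-F)U$ and ends at $(FU,YFU)$.

Suppose that a gate with $\tau_{\xi'}=0$ is *reversed*, meaning that $\xi'$ is updated before $\xi$. By (4.2), the decrements of $\xi$ and $\xi'$ become $(1-\theta^2)\tau_\xi$ and $-\theta\tau_\xi$, and the rest of the first block is unaffected. So reversal adds $\theta\tau_\xi(0,\theta,1)$ to that gate. The second block again ends as $Y$ times the first.

Write $U=\theta^t\Lambda u$ at the start of sweep $t=0,1,\dots$. Suppose that $h_3=\kappa(s)$ and the other $h$'s vanish. Then $u_T=\Phi(s^+)$, $\hat Fu=0$ and $\tau=U$. Reverse exactly the gates with $\ell_b(s^+)>0$. This sweep produces $h_1=\kappa(s^+)$, with the other $h$'s zero. Two sweeps without reversals then produce $h_3=\kappa(s^+)$. Thus three sweeps simulate one machine step.

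We start with $s$ the initial configuration, so the initial vector is affine in $\mu$. If $s^+$ is ever halting, we end the run just before the halting gate is updated.

At the start of each sweep, all entries of $u$ other than the $\zeta$'s are at most $3\rho$ in absolute value. Each $\zeta$ is either $O(\theta)$ or given by $\Phi$. Hence, up to $O(\theta)$,

$$0\le\zeta\le\tfrac27,\qquad|1-7\zeta|\ge\tfrac1{24},\qquad\text{and the gate is reversed exactly when }\zeta>\tfrac17. \tag{4.3}$$

The only exception is the halting gate in the last sweep, where $\zeta=1/7$.

*Step 4: making the order greedy.* We add a clock. Let $H$ be the symmetric $L\times L$ circulant with unit diagonal whose only other nonzero entries are

$$19\theta/(\eta+\eta^{L-1})\ \text{ at distance }1,\qquad-20\eta^{L/2}\ \text{ at distance }L/2.$$

Cyclic coordinate minimization for $H$, started at $(1,\eta,\dots,\eta^{L-1})$, multiplies each coordinate in turn by $20\theta-19\theta=\theta$.

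Let $\omega=(120,119)/169$ and $\omega^\perp=(119,-120)/169$. The vectors

$$c=\tfrac15(4\omega,3\omega),\quad c_\zeta=\tfrac15(-3\omega,4\omega),\quad c_\xi=(\omega^\perp,0),\quad c_{\xi'}=(0,\omega^\perp)$$

form a rational orthonormal basis in dimension four. Let $w$ have $L$ layers of four entries each. Place clock coordinate $j$ along $c$ in layer $j$. Place the coordinates of each gate along $c_\zeta,c_\xi,c_{\xi'}$ in its layer. Place every other coordinate of $D$ along $c_\xi$ in its layer. The unused directions carry zero.

Let $G$ be $H\oplus D\oplus I$ in this basis, so that $G=I+O(\eta^{6N})$. Its diagonal block in a layer is $I$, except in a gate, where it is $I-\theta(c_\xi c_{\xi'}^T+c_{\xi'}c_\xi^T)$. So $G$ is positive definite with unit diagonal. A couple consists of the entries in the same position of layers $j$ and $j+L/2$.

Visit the layers cyclically, and update the four entries of each layer in decreasing order of size. When layer $j$ is reached in sweep $t$, its entries in units of $\theta^t\eta^j$ are within $3\rho+O(\eta)$ of

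$$\tfrac15\big((4-3\zeta)\omega,\ (3+4\zeta)\omega\big), \tag{4.4}$$

where $\zeta=0$ outside the gates. By (4.3), these entries lie in $[0.4,0.6]$ and differ from one another by at least $10^{-3}$. Both entries of one half exceed both entries of the other, and the second half is the larger exactly when $\zeta>1/7$.

Updating the first half minimizes along $(\omega,0)$ and $c_\xi$. Updating the second minimizes along $(0,\omega)$ and $c_{\xi'}$. The vectors $(\omega,0),(0,\omega)$ span the same plane as $c,c_\zeta$, and only $c_\xi$ and $c_{\xi'}$ are coupled within a layer. By induction, the updates therefore perform exactly the clock updates and the sweeps of Step 3, with the required reversals.

*Step 5: the inequalities.* We keep the units $\theta^t\eta^j$. Apart from the entries of the current layer that have not yet been updated, all entries of $w$ are positive and $O(\eta)$. Also $g=w+O(\eta)$. By (4.4), $w_{\bar k}\in\eta^{L/2}[0.4,0.6]$, and the new $w_k$ lies in $\theta[0.4,0.6]$. This gives (c), the second part of (a), boundedness, and the distinctness of coupled entries. By continuity these bounds also hold for $w^0$.

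For (b), the clock coupling at distance $L/2$ contributes at most $-20(0.4)^3\eta^{L/2}$ to $g_{\bar k}$. The coupling at distance 1 contributes $O(\eta^{L-1})$. The matrix $D-I$ contributes only if $6N\le j<11N$. In that case all coordinates of $D$ have already been updated in this sweep and are $O(\eta^N)$, so the contribution is $O(\eta^{7N})$. Hence

$$g_{\bar k}\le\eta^{L/2}(0.6-1.28+O(\eta))<0.$$

Finally, let $\pi$ be $4/15$ on the halting layer, $1/8$ on the next $L/2-1$ layers, and $0$ elsewhere. When the current layer is not the halting layer, $\pi^Tw\le w_k/2+O(\eta)$. In the halting layer with $\zeta=O(\theta)$, the entries not yet updated sum to at most $3.5w_k$, so $\pi^Tw\le\frac{14}{15}w_k+O(\eta)$. This completes (a).

When $\zeta=1/7$, the four entries sum to more than $3.9$ times the largest, and $3.9\cdot\frac4{15}>1$. At that moment the support of $\pi$ consists of the $L/2$ layers next in line, which hold the larger entry of each couple. This gives (d). ∎

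## 5 Number of Iterations

We now prove the main result.

**Theorem 5.1** *Let $\epsilon$ and $\delta$ be rational with $0<\delta\le2\epsilon$. There are a rational positive definite Gaussian kernel matrix $Q$, a rational $C$, and a bounded computable sequence of nonempty open rational boxes $Z_\nu\subset R^l$, $\nu\ge\nu_0$, with the following property. For every $z\in Z_\nu$, the pair approach with $q=2$ meets no ties, and it stops if and only if $\nu\in\mathcal K$.*

**Proof.** By Lemma 2.1 it suffices to construct any rational positive definite $Q$. Entries that we do not specify are zero. We use a large constant $\Omega$ and a small scale $\sigma$.

*Step 1: the working points.* Name each couple $(k,\bar k)$ so that $w_k^0>w_{\bar k}^0$, and give it three points $k^+,k^0,k^-$. On these three points define the columns

$$Je_k=(1,-1,0),\quad Je_{\bar k}=(0,1,-1),\quad Ve_k=\tfrac12(1,-1,-1),\quad Ve_{\bar k}=\tfrac12(1,1,-1).$$

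Then $V^TJ=I$. On these points let $Q$ be $VGV^T$ plus an all-ones block for each triple. This matrix is positive definite and satisfies $QJ=VG$.

Add two *alarm points* $a^+,a^-$ with diagonal entries $\Omega+1$, mutual entry $-\Omega$, and entries $\pm V\pi/2$ against the previous points. The matrix stays positive definite for large $\Omega$. We call all these points *working points*. Their number, $6L+2$, is even.

Let $r^\circ$ be $2\epsilon$ at $k^+$ and $a^+$, zero at $k^0$, and $-2\epsilon$ at $k^-$ and $a^-$. We say that an iterate *represents* $w$ if, on the working points and for some constant $b=O(\sigma)$,

$$r=r^\circ+b+\sigma QJw,\qquad\beta_{k^0}=\sigma(w_k-w_{\bar k}),\qquad\beta_{k^+}\ge0\ge\beta_{k^-},\qquad\beta_{a^\pm}=0. \tag{5.1}$$

The entries of $QJw$ at $k^+,k^0,k^-,a^\pm$ are

$$\tfrac12(g_k+g_{\bar k}),\qquad\tfrac12(g_{\bar k}-g_k),\qquad-\tfrac12(g_k+g_{\bar k}),\qquad\pm\tfrac12\pi^Tw. \tag{5.2}$$

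*Step 2: the simulation.* Assume (5.1). Assume also that all other points have upper values below $\epsilon$ and lower values above $-\epsilon$, by a margin independent of $\sigma$.

The upper values near $\epsilon$ then belong to the points $k^+$, to $a^+$, and to the points $k^0$ with negative coefficient. The lower values near $-\epsilon$ belong to the points $k^-$, to $a^-$, and to the points $k^0$ with positive coefficient. Within each class the order is given by (5.2).

Suppose that Lemma 4.2 updates $k$. By (c), $\beta_{k^0}>0$. By (a) and (b), the unique maximal violating pair is $(k^+,k^0)$, with violation $2\epsilon+\sigma g_k>\delta$. The curvature along $Je_k$ is $G_{kk}=1$. So the derivative of $f$ at step length $t$ is

$$t-\sigma g_k-2\epsilon\quad\text{for }t<\beta_{k^0},\qquad t-\sigma g_k\quad\text{for }t>\beta_{k^0}.$$

By (c), $\sigma g_k>\beta_{k^0}$. The step length is therefore $\sigma g_k$, and the new iterate represents the updated $w$. An update of $\bar k$ is the mirror image, with the pair $(k^0,k^-)$.

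The total change of $\beta$ is $-\sigma J$ times that of $w$, which is $O(\sigma)$. So the assumption on the other points persists. If $\nu\notin\mathcal K$, the method never stops.

It remains to reach (5.1) from zero despite perturbations of $z$, and to make the method stop when the machine halts.

*Step 3: kicks.* A *kick* is a pair of new points whose update adds a prescribed vector $y$ to the residuals of all points that are not in kicks. We call the latter points the *core*.

Both new points have diagonal entry $C^{-3/2}$, where $C$ is a large perfect square. The first has entries $-y/C$ against the core. For finitely many kicks the Schur complement is $C^{-3/2}I-O(C^{-2})$, so $Q$ stays positive definite.

The two targets are $-(v+\epsilon)$ and $v+\epsilon$, where $v>0$ is the *level* of the kick. While the core coefficients are bounded, the first point has upper value $v+O(1/C)$ and the second has lower value $-v$. When they are selected, the unconstrained step has order $C^{3/2}$. So they move to $C$ and $-C$, and the core residuals change by exactly $y$.

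Afterwards the first point has only a lower value, which is positive, and the second has only an upper value, which is negative. Neither is selected again, since every selection in our runs has a positive upper value and a negative lower value.

*Step 4: scripted steps.* Add the following core points:

- a reference point $o$, with $Q_{oo}=1$;
- a point $o'$, with $Q_{o'o'}=3\epsilon/\sigma$;
- an input point $\iota$, with $Q_{\iota k^0}=-1$ for all $k$ and with $Q_{\iota\iota}$ large;
- finitely many *holders* $h$, with $Q_{hh}$ large and other entries given in Step 5.

We describe a run for a nominal target vector $z^0$. It is a finite script of core steps, each followed by a kick. The residuals before the first step are set by $z^0$, and those before any later step by the preceding kick. Every core point not involved in the step is put *at rest*, meaning $r_j=\epsilon\,\mathrm{sign}(\beta_j)$. Such a point has upper value at most $0$ and lower value at least $0$.

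We use three kinds of step, all of length $O(\sigma)$. The last two are also used with all signs reversed.

- *Start.* Set $r_{o'}=3\epsilon$ and $r_o=-2\epsilon-\sigma$. The step makes $\beta_o=-\sigma$, and both values become $-\epsilon$.
- *Flip$(j)$*, where $j$ is a working point or $\iota$, with $\beta_j=0$ and $\beta_o>0$. Choose $t>\beta_o$, and set $r_j=2\epsilon+tQ_{jj}$ and $r_o=-t$. The step moves the amount $t$ from $o$ to $j$, so $\beta_o$ changes sign. Both values become $\epsilon$.
- *Move$(j,h)$*, with $\beta_j=t>0$ and $\beta_h=0$. Set $r_h=2\epsilon+t$ and $r_j=-t$. When $\beta_j$ reaches zero, $h$ has the value $\epsilon+t-t(Q_{hh}-Q_{hj})$, and $r_j=-t-t(Q_{hj}-Q_{jj})$. For large $Q_{hh}$ and small $\sigma$, the value of $h$ is below $\epsilon$ and strictly between $r_j-\epsilon$ and $r_j+\epsilon$. So the step ends there, having moved all of $\beta_j$ to $h$.

Before each step, the two intended values lie strictly outside $[-\epsilon,\epsilon]$. After it, all core upper values are at most $\epsilon$ and all core lower values are at least $-\epsilon$. Give the kicks strictly decreasing levels, all above $\epsilon$ but sufficiently close to it. Then the method follows the script, with violation above $2\epsilon$.

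The finitely many inequalities that determine the selections and the kinds of step are strict. So the same script is followed for all $z$ near $z^0$.

*Step 5: cancelling the perturbation.* For such $z$, let $\Delta_j$ be the deviation of $r_j-r_o$ from its value in the nominal run. Kicks do not change $\Delta$. The signed amount moved by Flip$(j)$ deviates from its nominal value by exactly

$$\Delta_j/(Q_{jj}+1). \tag{5.3}$$

Let $y$ be a vector supported on the working points. Define *Read$(j,y)$* as Flip$(j)$ followed by Move$(j,h)$, where $h$ is a new holder with

$$Q_{ih}=Q_{io}-(Q_{jj}+1)y_i\qquad\text{for }i\text{ a working point},\ \iota\text{ or }o.$$

Its net effect is to move the flipped amount from $o$ to $h$. By (5.3), it replaces $\Delta$ by $\Delta+\Delta_jy$ on the working points and leaves $\Delta_\iota$ unchanged. A lone Flip$(k^0)$ also leaves $\Delta_\iota$ unchanged, because $Q_{\iota k^0}=-Q_{oo}$.

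The script is as follows.

1. Perform Start, and then define $\mu=\Delta_\iota/\sigma$. This is a nonzero rational linear form in $z-z^0$.
2. Perform Read$(j,-e_j)$ for every working point $j$, with nominal amounts $\pm2\sigma$. Now $\Delta=0$ on the working points, and $\beta_o<0$ because their number is even. From here on, $\Delta$ on the working points is $\sigma\mu$ times a known vector. A suitable Read$(\iota,y)$ replaces that vector by any other.
3. For each couple, put $d=w_k^0-w_{\bar k}^0>0$. Use Read$(\iota,y)$ to make the nominal $\beta_o$ equal to $\sigma d/2$ and to make $\Delta_{k^0}=\sigma\mu(Q_{k^0k^0}+1)(w_k^1-w_{\bar k}^1)$. Then perform Flip$(k^0)$ with nominal amount $\sigma d$.
4. Use Read$(\iota,y)$ to make $\Delta=\sigma\mu QJw^1$ on the working points. The kick that follows sets their nominal residuals to $r^\circ+\sigma QJw^0$ and puts the other core points at rest.

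By (5.3), the resulting iterate represents $w^0+\mu w^1$ exactly, for every $z$ near $z^0$. The vectors $y$ used in the Reads do not depend on $\sigma$ or $\Omega$.

*Step 6: halting.* Put $t_0=\epsilon/(2\Omega+1)$, and add one last kick with level $\epsilon-t_0/32$. It is not selected during the script, and it satisfies the assumption of Step 2.

Suppose that the machine halts. By (d) and (5.2), the pair $(a^+,a^-)$ is then selected. Its step has length $t_0+O(\sigma)$ and leaves both of its values at $O(\sigma)$.

This step changes the residuals of the triples by $-t_0V\pi+O(\sigma)$. By the second part of (d), every upper value near $\epsilon$ in a triple falls, and every lower value near $-\epsilon$ rises, by at least $t_0/16-O(\sigma)$.

The two holders used to read $a^\pm$ have their residuals changed by $t_0(\Omega+2)+O(\sigma)$ in absolute value. This is below $0.6\epsilon$ for large $\Omega$ and small $\sigma$. The residuals of the remaining core points change by $O(1/\Omega)+O(\sigma)$.

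So, unless the method has already stopped, the last kick is selected next. Up to $O(\sigma)$, the core residuals at this moment do not depend on $z$. The signs of the $\beta_{k^0}$ are fixed by (d). We have $\beta_{k^+}\ge0\ge\beta_{k^-}$ and $\beta_{a^+}>0>\beta_{a^-}$, and the other signs are as in the nominal run. We can therefore choose the vector of this kick so that afterwards all upper values are at most $O(\sigma)$ and all lower values are at least $-O(\sigma)$. For small $\sigma$, (2.1) holds and the method stops.

The constants are chosen rational, in this order: $Q_{\iota\iota}$, $\Omega$, the $Q_{hh}$, $\sigma$, the levels, $C$, and the neighborhood of $z^0$. We can choose $Q_{\iota\iota}$ first because increasing $\Omega$ preserves positive definiteness. For all large $\nu$, the slab $2^{-\nu}<\mu<\frac542^{-\nu}$ meets the neighborhood. We take $Z_\nu$ to be a rational box in the intersection. ∎

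**Corollary 5.2** *Let $\epsilon,\delta,Q,C$ and $Z_\nu$ be as in Theorem 5.1.*

*(i) With $q=2$, the base approach stops within a fixed number of iterations on all the $Z_\nu$. No computable function of $\nu$ bounds the number of iterations of the pair approach on those $Z_\nu$ where it stops.*

*(ii) Let $z$ be standard normal, and break ties by smallest index. The probability that the pair approach with $q=2$ stops is not a computable real number.*

*(iii) For every even $q$ there are a fixed Gaussian kernel matrix and a fixed $C$ for which it is undecidable, given rational targets, whether the pair approach stops.*

**Proof.** The first claim of (i) is Lemma 2.2. A computable bound for the pair approach would decide $\mathcal K$, by running it at the center of $Z_\nu$.

For (ii), let $S_k$ be the set of targets on which the method stops within $k$ iterations. It is a computable finite union of sets defined by rational linear inequalities, so its probability is computable. Suppose that the limit of these probabilities were computable too. Then we could find $k$ such that the probability of stopping later than $k$ is less than the probability of $Z_\nu$. Now $\nu\in\mathcal K$ exactly when $Z_\nu$ meets $S_k$, and this is decidable, a contradiction.

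For (iii), take the block diagonal matrix with $q/2$ copies of $Q$, and repeat the center of $Z_\nu$ as the targets. Since the run with $q=2$ has no ties, each base set consists of the copies of its maximal violating pair. The solution of the sub-problem is unique, so it is the same in every copy. Hence each copy follows the run with $q=2$. Now apply Lemma 2.1. ∎

## 6 Conclusions and Discussions

The convergence assumption of Liao, Lin, and Lin (2002) holds for almost all data with the Gaussian kernel and for every working set size. It does not always hold, and no algorithm can recognize the problems on which the pair approach fails to stop. Perturbing both inputs and targets removes the failure with probability one. Perturbing only the targets need not.

The cause is the one operation that distinguishes the two approaches, namely carrying a coefficient across zero within a step. This operation never makes a single iteration worse. Yet it replaces the polynomial bound of Lemma 2.2 by an undecidable stopping problem, which is a strong reason to prefer the base approach.

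Our construction uses exact arithmetic and a large, specially designed kernel matrix, so it does not conflict with the similar iteration counts seen in experiments. Theorem 3.3 gives no rate. Whether the pair approach has polynomial smoothed complexity when both inputs and targets are perturbed remains open.

## References

Adler, I., C. Papadimitriou, and A. Rubinstein (2014). On simplex pivoting rules and complexity theory. In *Proceedings of IPCO*. arXiv:1404.3320.

Borobia, A. (2017). Fillmore theorem for integers. arXiv:1704.08037.

Chatziafratis, V., T. Roughgarden, and J. R. Wang (2019). On the computational power of online gradient descent. In *Proceedings of COLT*. arXiv:1807.01280.

Fearnley, J. and R. Savani (2015). The complexity of the simplex method. In *Proceedings of STOC*.

Fillmore, P. A. (1969). On similarity and the diagonal of a matrix. *American Mathematical Monthly 76*, 167–169.

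Joachims, T. (1998). Making large-scale SVM learning practical. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press.

Keerthi, S. S. and E. G. Gilbert (2002). Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning 46*, 351–360.

Koiran, P., M. Cosnard, and M. Garzon (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science 132*, 113–128.

Laskov, P. (2002). Feasible direction decomposition algorithms for training support vector machines. *Machine Learning 46*, 315–349.

Liao, S.-P., H.-T. Lin, and C.-J. Lin (2002). A note on the decomposition methods for support vector regression. *Neural Computation 14*, 1267–1281.

Lin, C.-J. (2001). On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks 12*, 1288–1298.

Löfberg, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

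Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Schoenberg, I. J. (1935). Remarks to Maurice Fréchet's article. *Annals of Mathematics 36*, 724–732.

Shevade, S. K., S. S. Keerthi, C. Bhattacharyya, and K. R. K. Murthy (2000). Improvements to the SMO algorithm for SVM regression. *IEEE Transactions on Neural Networks 11*, 1188–1193.

Smola, A. J. and B. Schölkopf (1998). A tutorial on support vector regression. NeuroCOLT Technical Report TR-1998-030.

Takahashi, N., J. Guo, and T. Nishi (2008). Global convergence of SMO algorithm for support vector regression. *IEEE Transactions on Neural Networks 19*, 971–982.
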